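# Subspaces Spanned by m Lines Cannot Be Approximated Faster: Tight Hardness of Sparse Dictionary Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In sparse dictionary learning we are given $n$ points in $\mathbb R^d$ and look for $m$ lines through the origin such that every point is close to the span of some $j$ of them. For $j=1$, an $O(\log m)$-approximation can be computed in $O(ndm)$ time. We prove that for every $j\ge2$, already in $\mathbb R^{j+1}$, approximating the optimal cost within any factor $g(m)2^{\mathrm{poly}(n)}$ is W[1]-hard with parameter $m$. Under the Exponential Time Hypothesis it cannot be done in time $f(m)|I|^{o(m)}$, where $|I|$ is the input length. This is tight, since in fixed dimension the exact problem can be decided in time $|I|^{O(m)}$. For $j\ge3$ and unrestricted dimension, the lower bounds also hold for incoherent dictionaries with an exponentially accurate warm start.

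## 1 Introduction

**Clustering by lines.** Statman, Rozenberg and Feldman [1] adapted the seeding of $k$-Means++ [2] to centers that are lines through the origin. With constant probability, their algorithm finds $m$ lines whose sum of squared distances to the input is within a factor $O(\log m)$ of optimal. It takes $O(ndm)$ time, in place of an exponential dependence on $m$. They then use the lines as a summary for fitting subspaces of higher dimension.

**Subspaces spanned by lines.** In the text application of [1], a line is a topic and a subspace is a combination of topics. If every document may combine $j$ of the $m$ topics, we get projective clustering by the $\binom mj$ subspaces that the lines span. This is *sparse dictionary learning* [3, 4]: minimize $\|A-BD\|_F^2$, where the rows of $A$ are the input points, $D$ has $m$ rows called *atoms*, and every row of $B$ has at most $j$ non-zero entries. The case $j=1$ is the line clustering of [1]. We ask whether allowing approximation buys any comparable speed-up when $j\ge2$.

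**Coresets and approximation schemes.** Projective clustering has no small coresets in general [5], but it has them for integer points of bounded magnitude [6, 7]. Coresets for dictionaries were studied in [8]. Dexter, Drineas, Woodruff and Yasuda [9] used [7] to obtain the first approximation scheme for dictionary learning. It assumes bounded bit complexity and runs in polynomial time for constant $m,j,\varepsilon$. Bhaskara and Tai [10] obtain an additive error with more atoms and larger sparsity.

**Incoherent dictionaries.** A dictionary is incoherent if its atoms are nearly orthogonal in pairs. Such dictionaries can be recovered efficiently when the coefficients are drawn from a suitable distribution; see for example [11].

**Hardness.** Tillmann [12] proved that minimizing the sparsity is hard, also approximately. Razaviyayn, Tseng and Luo [13] proved NP-hardness of minimizing the cost to high accuracy, for $j=1$ and $m=2$ in unbounded dimension. Bentert et al. [14] proved that exact clustering by $k$ affine lines is W[1]-hard. None of these results excludes a $(1+\varepsilon)$-approximate dictionary in time $f(m,\varepsilon)|I|^{O(1)}$.

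The usual way to exclude all approximation factors is to show that cost zero is hard to recognize, as for covering points by lines [15]. This cannot work here, because recognizing an exact fit is fixed-parameter tractable in fixed dimension; see Remark 13.

### 1.1 Our contribution

In this paper we:

1. Prove that for all fixed $d>j\ge2$, approximating the optimal cost within $g(m)2^{\mathrm{poly}(n)}$ is W[1]-hard for every computable $g$. Under the Exponential Time Hypothesis (ETH) it cannot be done in time $f(m)|I|^{o(m)}$; see Theorem 11. Thus $j=1$ is the only sparsity with a fixed-parameter approximation, unless FPT = W[1].
2. Show that the exponent is tight: standard real algebraic geometry decides the exact problem in time $|I|^{O(m)}$; see Theorem 12.
3. Prove the same lower bounds for $j\ge3$ when the dictionary is incoherent and is given to the algorithm up to an error of $2^{-n}$; see Theorem 15.

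Two earlier ideas are used. The first is Har-Peled's obstruction to coresets [5]: two subspaces, with tilts $s$ and $s'$, can cover all but any one of many exponentially spaced points. This alone gives no hardness, since $s=s'=0$ covers every point. The second is von Staudt's encoding of arithmetic by incidences, as in Mnëv's universality theorem [16].

Our observation is that subspaces which share atoms can be forced to satisfy $ss'\approx\gamma$ for a given $\gamma>0$. Some point must then stay uncovered, even under an enormous approximation factor, and a third subspace has to pass through it. In this way $O(1)$ atoms select one number from an arbitrarily long list.

Our instances have coordinates with polynomially many bits. We claim nothing for coordinates with $O(\log n)$ bits, or for projective clustering by unrelated subspaces. For randomized algorithms the hypotheses should be read in their randomized form.

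## 2 Selecting numbers by approximate tests

In this section we encode a hard problem by a small system of equations together with many tests. The encoding stays correct when all the tests are relaxed by a large factor; see Lemma 4.

**Definition 1 (dictionary, cost and opt).** Fix $j$. A *dictionary* $D$ is a tuple of $m$ non-zero vectors in $\mathbb R^d$. Let $U(D)$ be the union of the spans of $j$ of its atoms, and let $\operatorname{dist}(p,D)$ be the distance from $p$ to $U(D)$. For a set $P$ of $n$ points,
$$\operatorname{cost}(P,D)=\sum_{p\in P}\operatorname{dist}(p,D)^2,\qquad \operatorname{opt}(P,m,j)=\inf_D\operatorname{cost}(P,D).$$
We write $\|D-D'\|$ for the Frobenius distance. The *coherence* of $D$ is the largest absolute cosine between two of its atoms. Inputs are rational. An approximation algorithm may return either a rational dictionary or an estimate of the optimal cost.

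In $q$-Sum we are given $q$ lists, each of $N$ integers in $[-R,R]$. We must decide whether one number can be chosen from each list so that the sum is zero. The following is known [17, 18], and we recall the proof.

**Lemma 2.** $q$-Sum is W[1]-hard with parameter $q$. Under ETH it cannot be solved in time $f(q)|I|^{o(q)}$.

**Proof.** Perfect Code asks for $q$ vertices of a graph whose closed neighborhoods partition the vertex set. It is W[1]-hard [17]. Let every list consist of the indicator vectors of the closed neighborhoods, read as numbers in base $q+1$. Subtract the all-ones number from the first list.

By the sparsification lemma [19] and the textbook reduction, ETH gives an $\varepsilon>0$ such that Subset Sum on $\ell$ numbers of $O(\ell)$ bits cannot be solved in time $2^{\varepsilon\ell}$. Split the numbers into $q$ groups, list the subset sums of each group, and subtract the target from the first list. The instance has size $2^{O(\ell/q)}$. For a large constant $q$, time $f(q)|I|^{o(q)}$ gives a contradiction. ∎

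**Definition 3 (the system $\Sigma_q$ and its tests).** For every $i\in[q]$, the system $\Sigma_q$ has real variables $s_i,s_i',c_i,t_i,t_i',x_i,y_i,z_i$ and equations
$$s_is_i'=c_i,\qquad s_it_i=s_i',\qquad t_ix_i=y_i,\qquad t_i+y_i=t_i'.$$
It also has the equations $z_{i-1}+x_i=z_i$ for $i\ge2$, where $z_1$ is another name for $x_1$. The $2q$ triples $(s_i,s_i',t_i)$ and $(s_i,s_i',t_i')$ are *marked*.

A *test function with offset $\rho$* is a function of one of the forms
$$\varphi=|x-\rho|\qquad\text{or}\qquad \varphi=\min\{|\rho s|,\ |s'|,\ |t-\rho|\},$$
where $x$ is any variable and $(s,s',t)$ is any marked triple. A *test* is a pair $(\varphi,\tau)$, where $\tau>0$ is its *tolerance*.

**Lemma 4.** Given an instance of $q$-Sum and an integer $\beta\ge1$, we can compute in polynomial time $q(2N+3)+1$ rational tests, with offsets in $[0,1/\beta]$, such that the following hold.

(i) If the answer is yes, then $\Sigma_q$ has a solution $v$ with $\|v\|_\infty\le1/\beta$ and $\varphi(v)\le\tau$ for every test.

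(ii) If $\Sigma_q$ has a solution $v$ with $\varphi(v)\le\beta\tau$ for every test, then the answer is yes.

**Proof.** Let $M=8qR\beta$ and $\gamma=M^{-4N-4}$. For $b\in[N]$ let
$$\sigma_b=M^{-2b},\qquad \rho_b=M^{4(b-N-1)},\qquad \sigma_b'=\rho_b\sigma_b=\gamma/\sigma_b,\qquad \tau_b=2\sigma_b'/M^2 .$$
Fix $i$ and omit it from the notation. Let $a_1,\dots,a_N$ be the $i$-th list, and let $\rho_b'=\rho_b(1+a_b/M)\in[\rho_b/2,2\rho_b]$. The tests for this list are
$$|c-\gamma|\le\gamma/M,\qquad |s|\le\sigma_1,\qquad |s'|\le\sigma_N', \tag{1}$$
and, for every $b\in[N]$,
$$\min\{\rho_b|s|,|s'|,|t-\rho_b|\}\le\tau_b,\qquad \min\{\rho_b'|s|,|s'|,|t'-\rho_b'|\}\le\tau_b. \tag{2}$$
The last test is $|z_q|\le M^{-3}$.

(i) If $a_e$ is chosen from the list, set $s=\sigma_e$, $t=\rho_e$ and $x=a_e/M$. The equations give $s'=\sigma_e'$, $c=\gamma$, $t'=\rho_e'$ and $z_q=0$. All variables have absolute value at most $qR/M\le1/\beta$, and (1) holds. For (2) there are three cases:

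- If $b<e$, the first term of each minimum is at most $2\rho_b\sigma_b/M^2=\tau_b$.
- If $b>e$, the second term is at most $\sigma_b'/M^2$.
- If $b=e$, the third term is zero.

(ii) The relaxed tests (1) give $c\ge\gamma/2$ and $|s|\le M\sigma_1$. They also give $|s|=c/|s'|\ge\sigma_N/(2\beta)\ge\sigma_N/M$. Hence some $b\in[N]$ satisfies $\sigma_b/M\le|s|\le M\sigma_b$.

For this $b$, each of $\rho_b|s|$, $\rho_b'|s|$ and $|s'|=c/|s|$ is at least $\sigma_b'/(2M)$. On the other hand $\beta\tau_b\le\sigma_b'/(4M)\le\rho_b/(4M^3)$. So the relaxed tests (2) hold through their third terms:
$$|t-\rho_b|\le\frac{\rho_b}{4M^3},\qquad |t'-\rho_b'|\le\frac{\rho_b}{4M^3}.$$
Since $1+x=t'/t$, we get $|x-a_b/M|\le M^{-3}$.

Choose this $a_b$ from each list. As $|z_q|\le\beta M^{-3}$, the sum of the chosen integers has absolute value at most $(q+\beta)/M^2<1$. Hence it is zero. ∎

## 3 From tests to input points

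In this section we turn the tests into input points, assuming that a family of dictionaries represents the solutions of $\Sigma_q$; see Algorithm 1. We first show how to confine every good dictionary to a small neighborhood of a prescribed one.

**Definition 5 (rigid dictionary).** A rational dictionary $D^0$ is *rigid* if every $j$ of its atoms are linearly independent and there is a finite rational set $Y\subset U(D^0)$ with the following property. For every $\varepsilon>0$ there is $\delta>0$ such that every dictionary $D$ of $m$ atoms with $\max_{p\in Y}\operatorname{dist}(p,D)\le\delta$ satisfies $\|D-D^0\|\le\varepsilon$, after its atoms are permuted and rescaled.

**Lemma 6.** Let $j\ge2$, and let $D^0$ be a rational dictionary in which every $j$ atoms are independent. Let $\mathcal F$ be the set of distinct spans of $j$ atoms, and let $e=\binom mj-|\mathcal F|$. Suppose that $e<\binom{m-2}{j-1}$. Suppose also that every vector which is not a multiple of an atom lies in fewer than $\binom{m-1}{j-1}-e$ members of $\mathcal F$. Then $D^0$ is rigid.

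**Proof.** From each member of $\mathcal F$, put into $Y$ a set of $(j-1)\binom mj+1$ rational points, every $j$ of which are independent.

If the claim fails for some $\varepsilon$, there is a sequence of counterexamples with $\delta\to0$. Normalize their atoms. For every $j$-set $S\subseteq[m]$ choose a $j$-dimensional subspace that contains the atoms indexed by $S$. Along a subsequence, the atoms converge to unit vectors $a_i$ and these subspaces converge to subspaces $L_S$. We have $a_i\in L_S$ for $i\in S$, and $Y\subset\bigcup_SL_S$.

By the pigeonhole principle, every member of $\mathcal F$ equals some $L_S$. Select one such $S$ for each member. Exactly $e$ sets are not selected. Hence $a_i$ lies in at least $\binom{m-1}{j-1}-e$ members of $\mathcal F$, so it is a multiple of an atom of $D^0$.

Suppose that two of the $a_i$ are multiples of the same atom. This atom then lies in at least $\binom{m-1}{j-1}+\binom{m-2}{j-1}-e>\binom{m-1}{j-1}$ members. This is impossible, since by basis exchange every member that contains an atom is spanned by it and $j-1$ others.

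So the limit is $D^0$ up to permutation and scaling, a contradiction. ∎

**Definition 7 (realization).** A *realization* of $\Sigma_q$ consists of:

- a rigid dictionary $D^0$;
- a finite rational set $X\subset\mathbb R^d$;
- a rational affine map $p:\mathbb R\to\mathbb R^d$ for every variable and for every marked triple.

The *probe* of a test function $\varphi$ with offset $\rho$ is $p_\varphi=p(\rho)$, where $p$ is the map of its variable or triple. We require an integer $C\ge1$ such that the following hold, with $\varphi$ ranging over all test functions whose offset is in $[-1/C,1/C]$.

(R1) For every solution $v$ with $\|v\|_\infty\le1/C$ there is a dictionary $D$ such that $\|D-D^0\|\le C\|v\|_\infty$, $X\subset U(D)$, and $\operatorname{dist}(p_\varphi,D)\le C\varphi(v)$ for all $\varphi$.

(R2) For every dictionary $D$ with $\|D-D^0\|\le1/C$ and $X\subset U(D)$ there is a solution $v$ such that $\varphi(v)\le C\operatorname{dist}(p_\varphi,D)$ for all $\varphi$.

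Both conditions survive an increase of $C$. So we may assume that every $j$ atoms are independent throughout the ball $\mathcal B=\{D:\|D-D^0\|\le1/C\}$. Let $Z=\{D\in\mathcal B:X\subset U(D)\}$. This set is compact, and it contains $D^0$ by (R1) with $v=0$.

There is an integer $K\ge1$ with the following three properties.

(a) If $p$ is in $Y$ or is one of the probes above, then $D\mapsto\operatorname{dist}(p,D)$ is $K$-Lipschitz on $\mathcal B$.

(b) If $\max_{p\in Y}\operatorname{dist}(p,D)\le1/K$, then $D\in\mathcal B$ after permuting and rescaling.

(c) Every $D\in\mathcal B$ satisfies $\min_{D'\in Z}\|D-D'\|^K\le K\max_{p\in X}\operatorname{dist}(p,D)$.

Property (a) holds because the projections onto the spans depend smoothly on $D\in\mathcal B$. Property (b) is rigidity. Property (c) is the Łojasiewicz inequality [20, Corollary 2.6.7]: if $h_1,h_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $h_1$ vanishes wherever $h_2$ does, then some power of $|h_1|$ is at most a constant times $|h_2|$.

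For given rational data and integers $C,K$, the conditions (R1), (R2) and (a)–(c) are first-order sentences over the reals. They are therefore decidable. If a realization of a given size exists, an exhaustive search finds data satisfying them, in time that does not depend on the lists.

> **Algorithm 1: Sum-To-Points; see Lemma 8**
>
> **Input:** An instance of $q$-Sum, an integer $\alpha\ge1$, and a realization of $\Sigma_q$ with its $Y,C,K$.
>
> **Output:** A finite set $P\subset\mathbb Q^d$.
>
> 1. Set $\beta:=2\alpha C^2K^2$ and compute the tests of Lemma 4.
> 2. Let $\tau_0$ be their smallest tolerance.
> 3. Set $P_1:=\frac{\beta}{CK}\,Y$ and $P_2:=\alpha K(K/\tau_0)^K\,X$.
> 4. Set $P_3:=\{p_\varphi/(C\tau):(\varphi,\tau)\text{ is a test}\}$.
> 5. Return $P:=P_1\cup P_2\cup P_3$.

**Lemma 8.** Let $P$ be the output of Algorithm 1.

(i) If the answer is yes, some dictionary $D$ with $\|D-D^0\|\le1/\alpha$ has $\operatorname{dist}(p,D)\le1$ for all $p\in P$.

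(ii) If the answer is no, every dictionary $D$ of $m$ atoms has $\operatorname{dist}(p,D)>\alpha$ for some $p\in P$.

Moreover, $|P|\le|X|+|Y|+q(2N+3)+1$ regardless of $\alpha$. Up to a factor that depends only on the realization, the running time is polynomial in the size of the lists and $\log\alpha$.

**Proof.** Since $U(D)$ is a cone, scaling a point scales its distance.

(i) Apply (R1) to the solution from Lemma 4(i). The resulting $D$ satisfies $\|D-D^0\|\le C/\beta\le\min\{1/C,1/\alpha\}$. The points of $P_1$ have distance at most $1$ by (a). The points of $P_2$ have distance $0$, and those of $P_3$ have distance at most $\varphi(v)/\tau\le1$.

(ii) Suppose that all distances are at most $\alpha$. The points of $Y$ then have distance at most $\alpha CK/\beta\le1/K$. By (b) we may assume $D\in\mathcal B$.

The points of $X$ have distance at most $(\tau_0/K)^K/K$. By (c), some $D'\in Z$ satisfies $\|D-D'\|\le\tau_0/K$. By (a), every test satisfies
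$$\operatorname{dist}(p_\varphi,D')\le\alpha C\tau+\tau_0\le2\alpha C\tau .$$
Applying (R2) to $D'$ gives a solution $v$ with $\varphi(v)\le2\alpha C^2\tau\le\beta\tau$ for every test. By Lemma 4(ii) the answer is yes.

The bounds on size and time follow from Lemma 4. ∎

## 4 Hardness in fixed dimension

In this section we realize $\Sigma_q$ with $O(q)$ atoms in $\mathbb R^{j+1}$ and deduce the main result; see Theorem 11. We begin in the plane, where a point $(x,y)$ stands for the atom $(x,y,1)$.

A *mechanism* consists of finitely many rational *base points* in the plane and rational *pivots* in the projective plane. A *base line* is a line through two base points. Each pivot is attached to a pair of base points and lies on their line. A *position* moves the base points so that the line through each such pair still contains its pivots. We consider only positions close to the initial one.

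A *slider* is a base point that can move only vertically, and its displacement is its *height*. A *block* with center $O$ consists of the six sliders $O\pm(1,0)$, $O\pm(2,0)$ and $O\pm(3,3)$. The first four lie on its *axis* and the last two on its *diagonal*.

**Lemma 9.** There is a constant $c_0$ such that for every $m\ge c_0q$ there is a mechanism with $m$ base points and the following properties. It has two sliders for every variable, on a non-vertical line that is not an axis. It has a block for every marked triple. Furthermore:

(i) Every position determines a solution $v$ of $\Sigma_q$ such that both sliders of each variable $x$ have height $x$. In the block of $(s,s',t)$, the sliders $O\pm(1,0)$ have heights $\pm s$, the sliders $O\pm(2,0)$ have height $s'$, and the sliders $O\pm(3,3)$ have height $-t$.

(ii) Every small solution $v$ arises from a position with displacements $O(\|v\|_\infty)$, in which three designated non-collinear base points do not move.

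(iii) Three base points are collinear only if they lie on an axis. Every pivot lies on exactly one base line, which is not an axis. The only base lines through the center of a block are its axis and its diagonal.

**Proof.** We use four gadgets, each with $O(1)$ base points.

*Sliders.* To make $A$ a slider, add a *helper* base point on the vertical line through $A$, and attach two pivots to this pair.

*Scaling.* Let $A,A'$ be sliders on different vertical lines, with heights $h,h'$. The pivot $(A'-\mu A)/(1-\mu)$ imposes exactly $h'=\mu h$. To impose $h'=\kappa h$ for a prescribed rational $\kappa\ne0$, insert a new intermediate slider and use the ratios $\mu$ and $\kappa/\mu$. Here $\mu$ is a free parameter.

*Addition.* Add a base point $J$, called a *joint*, and denote its displacement by $(\xi,\eta)$. Let $A$ be a new slider and let $\theta$ be the slope of $JA$. Using the point at infinity of $JA$ as a pivot imposes $h=\eta-\theta\xi$ on the height of $A$. With three such sliders, of distinct slopes, the possible heights are exactly the solutions of
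$$(\theta_2-\theta_3)h_1+(\theta_3-\theta_1)h_2+(\theta_1-\theta_2)h_3=0 .$$
Together with scaling, this imposes any homogeneous linear equation in three heights with non-zero rational coefficients.

*Multiplication.* Take a joint $J$ with two sliders attached as above. Add a third slider $A=J+(\ell,\theta\ell)$, with a different slope $\theta$, and attach to $JA$ the finite pivot $J-(\ell',\theta\ell')$. Here $\ell'\notin\{0,-\ell\}$ is a free parameter. Put $\zeta=\eta-\theta\xi$. The pivot imposes
$$h(\ell'+\xi)=(\ell+\ell')\zeta$$
on the height $h$ of $A$.

Both $\xi$ and $\zeta$ are linear forms, with non-zero coefficients, in the heights of the first two sliders. So we can create sliders with heights $\xi$ and $\zeta$. Now impose $h=x$, $\xi=y$ and $z=(\ell+\ell')\zeta-\ell'h$. These force $z=xy$. Conversely, if $z=xy$, they are met by $\zeta=(z+\ell'x)/(\ell+\ell')$.

Use these gadgets to impose the equations of $\Sigma_q$ and to copy values into the blocks and the second slider of each variable. Add idle base points, at least three, until there are $m$. This proves (i). It also proves (ii), since helpers and idle points need not move and every other displacement is linear in $v$.

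For (iii), first place the base points generically. Each block, together with its center, is translated as one unit. Every other base point, except the helpers, is a unit by itself. The points of all the units then have distinct $x$-coordinates.

A triple that meets several units has exactly one point in one of them, so it is generically not collinear. A triple that includes a helper is not collinear when the helper is placed generically on its vertical line. Inside a block, with its center included, the only collinear triples lie on the axis or the diagonal. Since a joint is placed freely, no base line through it is parallel to another base line. This settles the pivots at infinity.

Every finite pivot moves along its line with a free parameter. Choose the parameters $\ell'$ first and the remaining ones afterwards, each time avoiding finitely many values. Finally, every pair with a pivot includes a helper, an intermediate slider or a joint, so its line is not an axis. ∎

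**Lemma 10.** For every fixed $j\ge2$, the system $\Sigma_q$ has a realization in $\mathbb R^{j+1}$ with $m=O(q)$ atoms.

**Proof.** Write $\mathbb R^{j+1}=\mathbb R^3\oplus F$, where $\dim F=j-2$. For each base point $A$ of the mechanism, $D^0$ has an atom $(A,1,\omega_A)$, with $\omega_A\in F$ generic and rational. It also has $j-2$ *apex* atoms, which form a basis of $F$. For a base line $L$, let $\widehat L$ be the hyperplane that contains $F$ and projects to $L$. For $j=2$ we have $F=\{0\}$.

*Independence.* Any $j+1$ atoms include at least three that are not apexes. Suppose three of these have non-collinear base points. Give those three the lift $0$. Give the other non-apex atoms lifts that complete the chosen apexes to a basis of $F$. The determinant is then non-zero, so it is non-zero for generic lifts.

Thus $j+1$ atoms are dependent only if they lie in $\widehat L$ for an axis $L$. It follows that every $j$ atoms are independent. Every hyperplane of $\mathcal F$ contains exactly $j$ atoms, except for the $2q$ hyperplanes over the axes, which contain $j+2$. We call the former *ordinary*. In Lemma 6 we have $e=2q\left(\binom{j+2}2-1\right)$.

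*Rigidity.* Let $u$ be a vector that is not a multiple of an atom. Draw $j$ distinct atoms in random order. If they span an ordinary hyperplane through $u$, there is a first index $i\in\{2,\dots,j\}$ at which their span contains $u$. The $i$-th atom lies in the span of $u$ and the first $i-1$ atoms. That span contains at most $i$ atoms, so there is at most one choice for the $i$-th atom.

The event therefore has probability at most $(j-1)/(m-j+1)$. Hence $u$ lies in at most $\frac{j-1}j\binom m{j-1}+2q$ members of $\mathcal F$. If $m$ is a sufficiently large multiple of $q$, depending on $j$, then Lemma 6 applies.

*The set $X$.* We use the following consequence of continuity. If a point is not in the span of a given $j$-set of atoms of $D^0$, then all nearby points stay a constant distance from that span for all $D$ near $D^0$.

For each line $L$ through two of the three designated base points, put into $X$ a set of $j$ independent points of $\widehat L$ that lie in no other member of $\mathcal F$. For each pivot, with homogeneous coordinates $Q\in\mathbb Q^3$, put into $X$ a point $(Q,\omega)$ with $\omega\in F$ generic. This point lies in no member of $\mathcal F$ that fails to contain $F$. By Lemma 9(iii), the only $j$-set whose span contains it consists of the apexes and the pair of the pivot.

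Let $D$ be near $D^0$ with $X\subset U(D)$. Its apexes lie in three hyperplanes whose intersection is $F$, so they span $F$. Projecting the other atoms along $F$ then gives a position of the mechanism, and hence a solution $v$. Conversely, every position from Lemma 9(ii) gives such a dictionary, with the lifts and apexes unchanged.

It remains to define probes such that $\operatorname{dist}(p_\varphi,D)=\Theta(\varphi(v))$ for all these dictionaries and all small offsets. The constants may depend on $q$.

*Probe of a variable $x$.* Let $Q$ be a generic point on the base line through the two sliders of $x$. Put $p(\rho)=(Q+(0,\rho),1,\omega)$ with $\omega$ generic. Only one span is nearby, and its vertical distance from the probe is $|x-\rho|$.

*Probe of a triple $(s,s',t)$.* Put $p(\rho)=(O+(\rho,0),1,\omega)$ with $\omega$ generic, and take $O$ as the origin of the plane. One nearby span lies over the diagonal, at vertical distance $|t-\rho|$. The others belong to the $j$-subsets $S$ of the apexes and the four sliders on the axis. We name these sliders $\pm1,\pm2$.

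After the vertical coordinate is deleted, $S$ is a basis. Let $\lambda_i$ be the coefficient of slider $i$ when the probe is written in this basis, with $\lambda_i=0$ for $i\notin S$. The vertical distance from the probe to the span of $S$ is
$$|(\lambda_1-\lambda_{-1})s+(\lambda_2+\lambda_{-2})s'| . \tag{3}$$
If the sliders of $S$ are exactly $\pm1$, this equals $|\rho s|$. If they are exactly $\pm2$, it equals $|s'|$.

Every other $S$ contains some $i\in\{\pm1\}$ and some $l\in\{\pm2\}$. At $D=D^0$ and $\rho=0$, the number $\lambda_1-\lambda_{-1}$ is an affine function of $\omega$. For one value of $\omega$ the probe lies in the span of the sliders $i$ and $l$. There $\lambda_i=l/(l-i)$ and $\lambda_{-i}=0$, so the function is not identically zero.

For generic $\omega$, it follows that $|\lambda_1-\lambda_{-1}|$ is bounded away from zero when $D$ is near $D^0$ and $\rho$ is small. The second equation of Definition 3 gives $|s'|\le\|v\|_\infty|s|$. So in a small enough neighborhood, (3) is $\Omega(|s|)$, which is $\Omega(\varphi(v))$.

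Vertical and Euclidean distances to these hyperplanes agree up to constant factors. This proves (R1) and (R2). ∎

**Theorem 11 (Inapproximability of dictionary learning).** Fix $d>j\ge2$, a computable function $g$, and a polynomial $\mathrm{poly}$. Approximating $\operatorname{opt}(P,m,j)$ within a factor $g(m)2^{\mathrm{poly}(n)}$, for sets $P$ of $n$ points in $\mathbb Q^d$, is W[1]-hard with parameter $m$. Under ETH it cannot be done in time $f(m)|I|^{o(m)}$ for any function $f$.

**Proof.** Let $d=j+1$ first. Given an instance of $q$-Sum, run Algorithm 1 with the realization of Lemma 10. Let $n$ be the bound on $|P|$ in Lemma 8. It does not depend on $\alpha$, so we can take the least integer $\alpha$ with $\alpha^2>n\,g(m)2^{\mathrm{poly}(n)}$.

By Lemma 8, $\operatorname{opt}\le n$ if the answer is yes, and $\operatorname{opt}\ge\alpha^2$ otherwise. The approximation distinguishes these cases. The reduction has $m=O(q)$, and its time is a computable function of $q$ times a fixed polynomial in the size of the lists. Both claims follow from Lemma 2.

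For $d>j+1$, pad the points with zeros. The optimum is unchanged, because projecting the atoms to $\mathbb R^{j+1}$ increases no distance. ∎

Lemma 8 bounds the largest distance. Theorem 11 therefore also holds for the maximum distance, and for the sum of any fixed positive power of the distances.

**Theorem 12 (Matching upper bound).** For fixed $d$ and $j$, we can decide in time $|I|^{O(m)}$ whether some dictionary of $m$ atoms has cost at most a given rational number.

**Proof.** We use the following result [21]. The realizable sign patterns of $k$ integer polynomials of degree at most $\Delta$ in $\nu$ variables can be listed in time $(k\Delta)^{O(\nu)}$, times a polynomial in the bit length.

We may assume $m\le n$. Treat the $md$ coordinates of the atoms as variables, and let $\Gamma$ denote the Gram determinant. For an independent set $S$ of at most $j$ atoms, the squared distance from $p$ to its span is $\Gamma(S,p)/\Gamma(S)$. List the sign patterns of all the polynomials $\Gamma(S)$ and $\Gamma(S,p)\Gamma(S')-\Gamma(S',p)\Gamma(S)$.

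Each pattern determines a nearest span for every point. On that pattern the cost is a fixed rational function of degree $m^{O(1)}$. A second application of [21] decides whether the pattern can be realized within the given cost. ∎

**Remark 13.** For fixed $d$, an exact fit can be recognized in time $f(m)|I|^{O(1)}$, as in other covering problems [22]. Indeed, $U(D)$ is the common zero set of homogeneous polynomials of degree $k=\binom mj$. Choose $P'\subseteq P$, of size at most $(k+1)^d$, whose vectors of degree-$k$ monomials span those of $P$. Then $P\subset U(D)$ if and only if $P'\subset U(D)$, and [21] decides whether such a $D$ exists. So approximating a positive cost, even within an exponential factor, is harder than recognizing an exact fit, unless FPT = W[1].

## 5 Hardness for incoherent dictionaries

In fixed dimension, many atoms are necessarily almost parallel. In this section we show that this is not the source of the hardness; see Theorem 15.

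**Lemma 14.** Let $j\ge3$, and let $T>4j^2$ be an integer. Then $\Sigma_q$ has a realization with $T\le d\le m=O(qT)$ in which $D^0$ has coherence at most $T^{-1/2}$.

**Proof.** Every standard basis vector of $\mathbb R^d$ is an atom of $D^0$, and we introduce basis vectors as we need them. The *fixed* basis vectors are a vector $w$, a set of $2j$ *dummies*, and vectors $f_1,\dots,f_T,f_1',\dots,f_T'$ for each multiplier defined below. Let $W$ be their span. The other basis vectors are *free*. The only further atoms are two for each multiplier:
$$g=f_1+\dots+f_T,\qquad g'=w+f_1+f_1'+\dots+f_T' .$$

The coherence is at most $T^{-1/2}<1/(2j)$. By diagonal dominance of the normalized Gram matrix, every $2j+1$ atoms are independent, and this holds uniformly near $D^0$. In particular, a combination of at most $j$ atoms has a unique such representation. So $e=0$ in Lemma 6, and a vector that is not a multiple of an atom lies in at most $\binom{m-2}{j-2}$ spans. Hence $D^0$ is rigid.

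From now on $D$ is near $D^0$, and its atoms are taken up to scaling.

*Pinning.* Call the fixed basis vectors and the vectors $g'$ *pinned*. For every $j$-set of pinned atoms, put into $X$ a set of $j$ independent combinations of them with all coefficients non-zero. If $X\subset U(D)$, the span of each such set is the same as in $D^0$. The line of a pinned atom is the intersection of two such spans, so pinned atoms do not move.

*Incidences.* Let $S$ be a set of at most three atoms, none of them a dummy. Let $p$ be a rational combination of their vectors in $D^0$ with non-zero coefficients. We can impose that $p$ lies in the span of these atoms in $D$.

To do so, put $p+\omega$ and $p+\omega'$ into $X$, where $\omega$ and $\omega'$ are the sums of two disjoint sets of $j-|S|$ dummies. Each of the two points is close to only one span, so $p$ lies in both of these spans. By independence, their intersection is the span of $S$. The converse is clear.

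*Registers.* A *register* is a pair of atoms $V,\bar V$ whose vectors in $D^0$ are free basis vectors $u,\bar u$. It *holds* $\xi\in W$ if $V=u+\xi$ and $\bar V=\bar u+\xi$. Incidences give three operations.

(O1) *Equality.* For atoms $u+\xi$ and $u'+\xi'$, with distinct free $u,u'$ and with $\xi,\xi'\in W$, the point $u-u'$ lies in their span exactly when $\xi=\xi'$.

(O2) *Free multiple.* Let $A$ be an atom already forced to lie in $W$, whose vector in $D^0$ is $a$. For a new register impose $u+a\in\operatorname{span}(V,A)$, $\bar u+a\in\operatorname{span}(\bar V,A)$, and (O1) on $V,\bar V$. This says exactly that the register holds $a+\kappa A$ for some $\kappa$. If $A$ is pinned, the register holds an arbitrary multiple of $a$.

(O3) *Sum.* Let two registers hold $\xi_1$ and $\xi_2$, and let $E$ be a new atom whose vector in $D^0$ is $e$. Impose
$$e-u_1-u_2\in\operatorname{span}(E,V_1,V_2),\qquad e-\bar u_1-\bar u_2\in\operatorname{span}(E,\bar V_1,\bar V_2).$$
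Near $D^0$ the coefficient of $E$ is non-zero in both. The first condition gives $E=e+\sum_i\big((\kappa_i-1)u_i+\kappa_i\xi_i\big)$ for some $\kappa_1,\kappa_2$. The second shows that $E$ has no component along $u_1$ or $u_2$. So the two conditions say exactly that $E=e+\xi_1+\xi_2$.

The same works with one summand. Applied to both atoms of a new register, it makes that register hold the sum.

*Multipliers.* Let two registers hold $xw$ and $yw$. By (O3), force the atom with vector $g$ to be $G=g+yw$. By (O2), a register holds $g+\kappa G$. Adding $yw$ gives a register that holds $aG$, where $a=1+\kappa$ is arbitrary.

By (O2), create registers that hold $a'g'$, $zw$, $b_if_i$ and $b_i'f_i'$ with arbitrary coefficients. Using $O(T)$ sums and two equalities, impose
$$aG=zw+\sum_ib_if_i,\qquad a'g'=xw+b_1f_1+\sum_ib_i'f_i' .$$
Comparing coordinates, these hold exactly when $a=a'=b_i=b_i'=x$ for all $i$, and $z=xy$. So the multiplier for $(x,y)$ provides the atom $G=g+yw$ and registers that hold $xyw$, $xG$ and $xf_1$.

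For every variable $x$ of $\Sigma_q$, create by (O2) a register that holds $xw$. Impose the equations by sums, multipliers and equalities. Every dictionary near $D^0$ with $X\subset U(D)$ now determines a solution $v$. Every small solution arises from such a dictionary at distance $O(\|v\|_\infty)$ from $D^0$.

*Probes.* If $p=\sum_{i=0}^j\lambda_iA_i$ for $j+1$ distinct atoms of $D$, then
$$\operatorname{dist}(p,D)=\Theta\big(\min_i|\lambda_i|\big). \tag{4}$$
For the upper bound, drop one term. For the lower bound, every $j$-set of atoms misses some $A_i$. The residual is then a combination of at most $2j+1$ uniformly independent atoms, in which $A_i$ has coefficient $\lambda_i$.

For a variable $x$ with register atom $V=u+xw$, let $\omega$ be a sum of $j-1$ dummies, and put
$$p(\rho)=u+\rho w+\omega=V+(\rho-x)w+\omega .$$

For a marked triple $(s,s',t)$, a multiplier for $(t,s)$ provides $G=g+sw$ and a register that holds $tG$. Another multiplier, for $(s',s)$, provides a register that holds $s'f_1$. By (O3), create an atom $E=e+tG+s'f_1$ with $e$ a new free vector. Let $\omega$ be a sum of $j-3$ dummies, and put
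$$p(\rho)=e+\rho g+\omega=E+(\rho-t)G-\rho s\,w-s'f_1+\omega .$$

In both cases (4) gives $\operatorname{dist}(p_\varphi,D)=\Theta(\varphi(v))$, which proves (R1) and (R2). There are $O(q)$ multipliers, so $m=O(qT)$. ∎

**Theorem 15 (Incoherence and a warm start do not help).** Fix $j\ge3$ and $\mu>0$, and let $d\le m$ be part of the input. Both conclusions of Theorem 11 hold even if the algorithm is given a dictionary $D^0$ of coherence at most $\mu$, and its cost is compared only with dictionaries within distance $2^{-n}$ of $D^0$. The W[1]-hardness holds even for coherence $O\big(\sqrt{(\log d)/d}\big)$.

**Proof.** Repeat the proof of Theorem 11 with the realization of Lemma 14, for a constant $T>\max\{4j^2,\mu^{-2}\}$. Then $m=O(q)$. Require also that $\alpha\ge2^n$. If the answer is yes, Lemma 8(i) gives a dictionary of cost at most $n$ within distance $2^{-n}$ of $D^0$. If the answer is no, every dictionary has cost greater than $\alpha^2$.

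For the last claim take $T=4j^22^q$. The parameter $m$ is still bounded by a function of $q$. Since $q\le\log_2d$ and $d=O(qT)$, the coherence is $O\big(\sqrt{(\log d)/d}\big)$. ∎
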